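# Limits of the Trade-off between Payoff and Model Rewards: A Dimension-Free Spectral Gap for Conditional Shapley Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the limits of the Shapley-fair allocation scheme of Nguyen, Low, and Jaillet. In that scheme, parties pay one another conditional Shapley values, and a party short of budget buys only a fraction of its possible model improvement.

For every monotone value function and any number of parties, we prove a lower bound on the payments needed to redistribute these fractions. Measured by a quadratic form, at least 0.403 of the direct charges remains after all induced changes in revenue. An example shows that this constant cannot be raised to 0.484. The payoff flows therefore have a spectral gap of at least $0.403c$, where $c$ is the smallest improvement that the optimal model offers any party. For uniform transfers between two complementary groups, the optimal constant is exactly $1/2$.

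We also bound how far the scheme's weak efficiency guarantee can be improved. If the optimal model has value 1 and $c>0$, the fractions bought sum to between $cL/e$ and $2L$, where $L$ depends only on the Shapley values and the budgets. The factor 2 is optimal, and $c/e$ cannot be raised above $(1-1/e)c$.

## 1 Introduction

Parties that pool their data in collaborative machine learning can be rewarded with money or with better models. The work of Sim et al. [14] uses models alone and makes their values proportional to a power of the Shapley values. The work of Nguyen, Low, and Jaillet [12] combines the two rewards. Each party pays the others for its model improvement, and a linear program scales these payments down until all budgets are met.

The resulting model rewards depend on the entire network of payments. The general guarantee on their size in [12], beyond individual rationality, is *weak efficiency*: at least one party receives the optimal model. This leaves two questions, which we study for arbitrary monotone value functions.

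*How much payoff must move when model rewards are redistributed?* A group that receives better models is charged more, but part of the charge is paid to its own members. If nearly all of it could return this way, tiny differences in contribution could cause large differences in model reward. We bound this feedback independently of the number of parties (Sec. 3). One consequence is that at least a quarter of the unconstrained payoff flow crosses every bisection of the parties. Another concerns the correlation between contributions and rewards, which is a common empirical measure of fairness [10]. With zero budgets and equal, suboptimal standalone values, the model rewards have correlation above 0.747 with the Shapley values, unless the latter are all equal.

*How much model reward do given budgets buy?* If no party comes close to the optimal model on its own, we determine the total up to constant factors from the Shapley values and budgets alone (Sec. 4). When the Shapley values are of comparable size, this raises the guarantee from one optimal model to a constant fraction of the maximum, even without money.

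Sec. 5 constructs examples that attain or nearly attain our constants.

The linear program of [12] is an instance of the clearing problem of Eisenberg and Noe [6]. General clearing networks have no spectral gap, since two groups need not pay each other at all. The same is true of the matrices of power indices in the work of Hu and Shapley [8], where each row comes from a separate game. Our bounds rely on all payments coming from a single monotone value function. The works of [1, 2, 3] balance utility against contribution in data exchanges with individual utilities, and study existence, stability, and computation. The work of [9] relates Shapley values to threshold widths. To our knowledge, none of these works bounds the spectral gap of conditional Shapley flows or strengthens their weak efficiency.

## 2 Problem Formulation

Let $N=\{1,\dots,n\}$ with $n\ge2$. Throughout, the value function $v:2^N\to[0,1]$ is monotone, with $v(\emptyset)=0$ and $v(N)=1$.

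**Payoff flows.** The Shapley value $\varphi_j$ is the expected marginal contribution of $j$ in a uniformly random order of $N$. For $j\ne i$, the conditional Shapley value $\varphi_{j|i}$ is the same expectation over orders that start with $i$. We set $\varphi_{i|i}\triangleq0$. To obtain the optimal model, party $i$ pays $\varphi_{j|i}$ to each $j$, at a total cost of
$$c_i\triangleq\sum_j\varphi_{j|i}=1-v(i).$$
Let $c_{\min}$ and $c_{\max}$ be the smallest and largest costs, and let $\varphi_{\max}$ be the largest Shapley value.

**Scaling parameters.** Given $\lambda\in[0,1]^n$, party $i$ receives a model of value $v(i)+\lambda_ic_i$ and pays $\lambda_i\varphi_{j|i}$ to $j$. Its revenue and payoff reward are
$$R_i(\lambda)\triangleq\sum_j\lambda_j\varphi_{i|j},\qquad p_i(\lambda)\triangleq R_i(\lambda)-c_i\lambda_i .$$
We extend both linearly to $\mathbb R^n$. The payoff rewards always sum to zero, and $p_i(\mathbf 1)=n\varphi_i-1$ [12].

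**Budget constraints.** For budgets $b\in[0,\infty]^n$, the scheme of [12] solves
$$\text{maximize }\sum_ic_i\lambda_i\quad\text{subject to}\quad -p_i(\lambda)\le b_i,\quad\lambda_i\in[0,1]\quad(i\in N).\tag{P}$$
The following optimality conditions are essentially those of [6, 12]. A proof is in App. A.

**Lemma 2.1.** *Let $c_{\min}>0$ and let $\lambda$ solve (P). Every party $i$ has $\lambda_i=1$ or $-p_i(\lambda)=b_i$, and hence*
$$-p_i(\lambda)=\min\{b_i,\ c_i-R_i(\lambda)\}.$$
*Moreover, some party $m$ has $\lambda_m=1$ and $p_m(\lambda)\ge0$.*

## 3 The Payoff Needed to Move Model Rewards

### 3.1 A Spectral Gap

A *redistribution* is a change $x$ in the scaling parameters with $\sum_ix_i=0$. It changes the direct charge of party $i$ by $c_ix_i$ and its net payment by $-p_i(x)$. Weighting both changes by $x_i$, we compare $\sum_ic_ix_i^2$ with
$$\mathcal E(x)\triangleq-\sum_ix_ip_i(x)=\sum_{i,j}\varphi_{j|i}\,x_i(x_i-x_j).\tag{1}$$
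Let $H$ be the map $x\mapsto-p(x)$ on the space of redistributions.

To analyze $H$, let each party $i$ arrive according to an independent rate-one Poisson process $K_i(t)$. Let $X_t$ be the set of parties that have arrived by time $t$. For $S\subseteq N$, define
$$G_S(t)\triangleq\mathbb E[1-v(X_t\cup S)],\qquad\tau_S\triangleq\int_0^\infty G_S(t)\,dt .$$
The integral is finite since $G_S(t)\le ne^{-t}$. We write $i$ and $ij$ for the subscripts $\{i\}$ and $\{i,j\}$, so that $\tau_{ii}=\tau_i$.

**Lemma 3.1.** *For all $i,j$, we have $\varphi_j=\tau_\emptyset-\tau_j$ and $\varphi_{j|i}=\tau_i-\tau_{ij}$. Consequently, $H$ is self-adjoint, and every redistribution satisfies*
$$\mathcal E(x)=\sum_ic_ix_i^2+\sum_{i,j}\tau_{ij}x_ix_j.\tag{2}$$

The proof is in App. A, and its ingredients are classical. The first identity is Owen's diagonal formula [13], and $\tau_S$ is the Hart–Mas-Colell potential [7] of the dual game on $N\setminus S$. The symmetry $\tau_{ij}=\tau_{ji}$ expresses balanced contributions [11]. The difference $\varphi_{j|i}-\varphi_j$, for $i\neq j$, is half the pairwise Shapley–Taylor index [5].

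Our main result bounds how negative the second term of (2) can be. Let
$$\delta\triangleq\int_0^1\frac{du}{1-\ln u}=0.59634\ldots$$
be the Euler–Gompertz constant.

**Theorem 3.2.** *For every monotone value function and every redistribution $x$,*
$$(1-\delta)\sum_ic_ix_i^2\ \le\ \mathcal E(x)\ \le\ 2c_{\max}\sum_ix_i^2 .$$
*The constant 2 is optimal. The constant $1-\delta>0.403$ cannot be replaced by $0.484$.*

The inequalities are proved in App. B, and the last two claims in Sec. 5.

Consider the Markov chain that jumps from $i$ to $j$ at rate $\varphi_{j|i}$. The eigenvalues of its negated generator are $0$ and those of $H$. Hence its spectral gap is at least $(1-\delta)c_{\min}$, for every $n$.

### 3.2 Transfers between Two Groups

For a uniform transfer between a group and its complement, we obtain the exact constant (App. C and Sec. 5).

**Theorem 3.3.** *If a redistribution $x$ takes only two values, then*
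$$\mathcal E(x)\ge\tfrac12\sum_ic_ix_i^2 .$$
*In particular, for every partition of $N$ into groups $A$ and $B$ of equal size,*
$$\sum_{i\in A,\,j\in B}(\varphi_{j|i}+\varphi_{i|j})\ \ge\ \frac14\sum_{i,j\in N}\varphi_{j|i}.$$
*Both constants are optimal.*

### 3.3 Fairness under Budget Constraints

Let $\operatorname{cv}$ denote the standard deviation of a vector's entries divided by their mean. The following corollary is proved in App. D.

**Corollary 3.4.** *Let $c_{\min}>0$ and let $\lambda$ solve (P). For every budget vector,*
$$\operatorname{cv}(\lambda)\le\frac{\operatorname{cv}(\varphi)}{(1-\delta)c_{\min}} .$$
*If $b=0$ and the Shapley values are not all equal, the Pearson correlation between $\lambda$ and $\varphi$ is at least*
$$\frac{2\sqrt\kappa}{1+\kappa},\qquad\text{where }\ \kappa\triangleq\frac{2c_{\max}}{(1-\delta)c_{\min}} .$$

If all standalone values are equal, the model rewards are an increasing affine function of $\lambda$, and the last bound exceeds $0.747$.

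## 4 How Far Weak Efficiency Can Be Improved

Let $\Lambda\triangleq\sum_i\lambda_i$. The total model improvement lies between $c_{\min}\Lambda$ and $c_{\max}\Lambda$, and weak efficiency gives $\Lambda\ge1$. Define
$$\Phi(y)\triangleq\sum_i\min\{b_i,\ 1-y\varphi_i\}.$$
This continuous function is nonnegative at $1/\varphi_{\max}$, strictly decreasing from there on, and nonpositive at $n$. Let $L$ be its unique zero in $[1/\varphi_{\max},n]$.

For unlimited budgets, $L=n$. For zero budgets, $L=1/\varphi_{\max}$, which is the total reward of the Shapley-proportional scheme of [14].

**Theorem 4.1.** *Let $c_{\min}>0$. For every budget vector, any solution of (P) satisfies*
$$\frac{c_{\min}}{e}\,L\ \le\ \Lambda\ \le\ 2L .$$
*The constant 2 is optimal. For every $c\in(0,1]$, there are zero-budget instances with all $c_i=c$ for which $\Lambda/L$ tends to $(1-1/e)c$.*

For example, if no Shapley value exceeds $r/n$, then $\Lambda\ge c_{\min}n/(er)$ even when no party has any money.

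The proof in App. E rests on the following bounds for a single party.

**Lemma 4.2.** *For every $\lambda\in[0,1]^n$ and every party $i$,*
$$\frac{c_i-e\Lambda\varphi_i}{e-1}\ \le\ c_i-R_i(\lambda)\ \le\ 2-\Lambda\varphi_i .$$

## 5 Examples

For a partition of $N$ into groups $A$ and $B$ of sizes $a$ and $k$, define
$$\alpha\triangleq\frac1a\sum_{i\in A,\,j\in B}\varphi_{j|i},\qquad\beta\triangleq\frac1k\sum_{i\in A,\,j\in B}\varphi_{i|j},\qquad\xi\triangleq\frac{\mathbf 1_A}{a}-\frac{\mathbf 1_B}{k}.$$
By (1),
$$\mathcal E(\xi)=(\alpha+\beta)\|\xi\|^2.\tag{3}$$
If $v$ is symmetric within each group, then $H\xi=(\alpha+\beta)\xi$. When $v$ takes only the values 0 and 1, we say that a coalition *wins* if its value is 1.

### 5.1 One Indispensable Party

Let a coalition win if it contains party 1 and at least one other party. All $c_i=1$. For $A=\{1\}$ we have $\alpha=\beta=1$, so the upper bound of Theorem 3.2 is attained.

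At $b=0$, feasibility means $p(\lambda)=0$. The solution of (P) is therefore $\lambda_1=1$ and $\lambda_j=1/(n-1)$ for $j\neq1$. Since $\varphi_{\max}=1-1/n$, we obtain $\Lambda/L=2(1-1/n)$. Hence the constant 2 in Theorem 4.1 is optimal.

### 5.2 Two Self-Sufficient Groups

Let $a,k\ge2$, and let a coalition win if it contains two members of the same group. All $c_i=1$. An order that starts in $A$ is decided by a member of $B$ exactly when its next two parties lie in $B$. Hence
$$\alpha=\frac{k(k-1)}{(n-1)(n-2)},\qquad\beta=\frac{a(a-1)}{(n-1)(n-2)} .$$
For $a=k\to\infty$, both tend to $1/4$. Thus both constants of Theorem 3.3 are optimal.

For $a=k+1$, we have $\alpha+\beta=k/(2k-1)$. Also $a\alpha\ne k\beta$, so $p(\mathbf 1)$ is a nonzero multiple of $\xi$. At $b=0$, we have $H(n\lambda/\Lambda-\mathbf 1)=p(\mathbf 1)$, which gives $\operatorname{cv}(\lambda)=(2-1/k)\operatorname{cv}(\varphi)$. Corollary 3.4 bounds this factor by $2.48$.

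### 5.3 A Small Group and a Crowd

Fix $T>0$ and $a>\max\{T,1\}$. Let $w$ be the value function in which a coalition wins if it contains two members of $A$ or $\lceil kT/a\rceil$ members of $B$. All limits below take $k\to\infty$ first and then $a\to\infty$.

Use the arrival process of Sec. 3.1 with rescaled time $u=at$. The quota of $B$ is met at a time converging in probability to $T$, even if one or two of its members are present initially. The first arrivals of members of $A$ converge to a rate-one Poisson process. Therefore, with $q\triangleq1-(1+T)e^{-T}$,
$$\alpha\to e^{-T},\qquad\beta\to q,\qquad\sum_{i\in A}\varphi_i(w)\to q .$$

**The lower bound in Theorem 4.1.** Let $v(C)\triangleq1-c+cw(C)$ for $C\ne\emptyset$. For large $k$, all $c_i=c$. The flows of $v$ are $c$ times those of $w$, so the two value functions have the same solution at $b=0$.

All flows between the groups are positive. The solution of $p(\lambda)=0$ is thus unique up to scale and constant on each group. It satisfies $a\lambda_A\alpha=k\lambda_B\beta$. For large $k$, this gives $\lambda_A=1$ and $\Lambda=a(\alpha+\beta)/\beta$.

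Since $\varphi_i(v)=(1-c)/n+c\varphi_i(w)$, we have $a\varphi_{\max}(v)\to cq$. Hence
$$\Lambda/L=\Lambda\varphi_{\max}(v)\to c\,(1-Te^{-T}).$$
Taking $T=1$ gives $(1-1/e)c$.

**The lower bound in Theorem 3.2.** Add to $w$ a party $0$ whose presence makes any coalition win. Then $c_0=0$, and $c_i=1$ for the other parties. Here $\tau_S$ is the expected time until $X_t\cup S$ wins. It is zero if $S$ contains party $0$ or two members of $A$.

For $i\in A$ and $j,j'\in B$, possibly equal,
$$a\tau_{ii},\ a\tau_{ij}\to I_1\triangleq\int_0^Te^{-u}\,du,\qquad a\tau_{jj'}\to I_2\triangleq\int_0^T(1+u)e^{-u}\,du .$$
Indeed, party $0$ arrives at rescaled rate $1/a\to0$, and the rescaled survival probabilities are dominated by $(1+u)e^{-u/2}$.

Let $\gamma\triangleq I_1/I_2$. Set $x_i=1$ on $A$, $x_j=-\gamma a/k$ on $B$, and $x_0=(\gamma-1)a$. Then $x$ is a redistribution and $\frac1a\sum_ic_ix_i^2\to1$. By (2),
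$$\frac{\mathcal E(x)}{\sum_ic_ix_i^2}\to1-2\gamma I_1+\gamma^2I_2=1-\frac{(1-e^{-T})^2}{2-(2+T)e^{-T}} .$$
At $T=5/2$, this equals $0.4832\ldots<0.484$.

## 6 Conclusion

Monotonicity alone limits how much a group can recover of what it pays for better models. This gives a spectral gap for the payoff flows that does not depend on the number of parties. When standalone values are bounded away from the optimum, the Shapley values and budgets also determine the total model improvement up to constant factors.

Two constants remain undetermined. The best lower constant in Theorem 3.2 lies between $0.403$ and $0.484$. The best coefficient of $c_{\min}L$ in Theorem 4.1 lies between $1/e$ and $1-1/e$.

## A Proofs of Lemmas 2.1 and 3.1

**Lemma 2.1.** Raising $\lambda_i$ increases the objective and lowers no other party's payoff reward. Hence, at an optimum, $\lambda_i=1$ or $-p_i(\lambda)=b_i$. Both $b_i$ and $c_i-R_i(\lambda)$ are upper bounds on $-p_i(\lambda)$, and we have just shown that one of them is attained.

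If some $p_m(\lambda)>0$, then $\lambda_m=1$. Otherwise $p(\lambda)=0$, because the payoff rewards sum to zero. In that case, let $\mu$ be a stationary distribution of the chain with rates $\varphi_{j|i}$, so that $p(\mu)=0$. If all $\lambda_i<1$, then $\lambda+\epsilon\mu$ is feasible and better for small $\epsilon>0$, which is a contradiction. ∎

**Lemma 3.1.** The first arrivals of the parties occur in a uniformly random order. The first arrival of $j$ has density $e^{-t}=\Pr(j\notin X_t)$ and is independent of the other parties. Therefore,
$$\varphi_j=\int_0^\infty e^{-t}\,\mathbb E[v(X_t\cup j)-v(X_t\setminus j)]\,dt=\int_0^\infty\mathbb E[v(X_t\cup j)-v(X_t)]\,dt=\tau_\emptyset-\tau_j .$$
With $i$ present from the start, the same computation gives $\varphi_{j|i}=\tau_i-\tau_{ij}$. Thus
$$-p_j(x)=c_jx_j+\sum_i\tau_{ij}x_i-\sum_i\tau_ix_i .$$
The last term does not depend on $j$. For redistributions $x$ and $y$, it follows that
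$$\langle y,Hx\rangle=\sum_jc_jx_jy_j+\sum_{i,j}\tau_{ij}x_iy_j .$$
This expression is symmetric in $x$ and $y$, and it gives (2). ∎

**Two tools.** First, $v$ is the average over $s\in[0,1)$ of the monotone value functions $C\mapsto\mathbb 1_{v(C)>s}$. The quantities $c_i$, $\varphi_i$, $\varphi_{j|i}$, and $\tau_S$ are the corresponding averages. Hence an inequality that is linear in these quantities needs to be proved only for $\{0,1\}$-valued $v$.

Second, the vector $K=(K_i(t))_i$ satisfies the standard Poisson identity
$$\mathbb E[K_i\,f(K)]=t\,\mathbb E[f(K+\mathbf 1_i)]\qquad(f\ge0),\tag{4}$$
where $\mathbf 1_i$ is the $i$-th unit vector.

## B Proof of Theorem 3.2

Since $\|p(x)\|_1\le2c_{\max}\|x\|_1$, every eigenvalue of $H$ is at most $2c_{\max}$. Self-adjointness then gives the upper bound.

For the lower bound, by (2) it suffices to prove
$$\sum_{i,j}\tau_{ij}x_ix_j\ge-\delta\sum_ic_ix_i^2\qquad\text{for all }x\in\mathbb R^n.\tag{5}$$
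We may assume that $v$ is $\{0,1\}$-valued. A party with $c_i=0$ has $\tau_{ij}=0$ for all $j$, so we may set $x_i=0$ for it. For every other party, $c_i=1$, and $G_i$ is smooth, positive, and nonincreasing from $1$ to $0$.

We first bound the integrand of (5) at each time by a Cramér–Rao-type argument (App. B.1). We then integrate using an inequality from reliability theory (App. B.2).

### B.1 A Bound at Each Time

Fix $t>0$. Let $g\triangleq1-v(X_t)$, $g_i\triangleq1-v(X_t\cup i)$, and $g_{ij}\triangleq1-v(X_t\cup\{i,j\})$. These are indicators, and monotonicity gives $gg_i=g_i$ and $g_{ij}\le g_ig_j\le g_i$. Define
$$U_i\triangleq K_i\,g,\qquad Y_i\triangleq K_i\,g-t\,g_i,\qquad M_{ij}\triangleq\mathbb E[g_ig_j]-G_{ij}.$$
By (4), $\mathbb E[U_ig_j]=tG_{ij}$. Applying (4) twice gives the first identity below, and expanding $Y_i=U_i-tg_i$ gives the other two:
$$\begin{aligned}
\mathbb E[U_iU_j]&=t\,\mathbb 1_{i=j}G_i+t^2G_{ij},\\
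\mathbb E[U_iY_j]&=t\,\mathbb 1_{i=j}G_i,\\
\mathbb E[Y_iY_j]&=t\,\mathbb 1_{i=j}G_i+t^2M_{ij}.
\end{aligned}$$

The matrix $M$ is symmetric, with $0\le M_{ij}\le G_i-G_{ij}$. Each party arrives at rate one, so $-G_i'=\sum_j(G_i-G_{ij})$. For every $y\in\mathbb R^n$, it follows that
$$\sum_{i,j}M_{ij}y_iy_j\le\sum_iy_i^2\sum_jM_{ij}\le-\sum_iy_i^2G_i' .$$
Consequently,
$$0\le\mathbb E\Big[\Big(\sum_ix_iU_i-\sum_iy_iY_i\Big)^2\Big]\le t^2\sum_{i,j}G_{ij}x_ix_j+t\sum_i\big(x_i^2G_i-2x_iy_iG_i+y_i^2(G_i-tG_i')\big).$$
Choose $y_i=x_iG_i/(G_i-tG_i')$ if $c_i=1$, and $y_i=0$ otherwise. For $c_i=1$, the last summand becomes $x_i^2\,tG_iG_i'/(G_i-tG_i')$. Dividing by $t^2$ gives
$$\sum_{i,j}G_{ij}x_ix_j\ \ge\ -\sum_{i:\,c_i=1}x_i^2\,\frac{-G_i'}{1-tG_i'/G_i}.\tag{6}$$

### B.2 Integration over Time

We use the inequality
$$G_i(\rho t)\ge G_i(t)^\rho\qquad(0<\rho\le1).\tag{7}$$
This is the increasing failure rate average property of monotone systems [4]. We recall its short proof.

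For any nonincreasing $f:2^N\to[0,\infty)$, we claim that $\mathbb E[f(X_{\rho t})^\rho]\ge(\mathbb Ef(X_t))^\rho$. For a single party, let $s=e^{-t}$ and let $f_0\ge f_1$ be the two values of $f$. The claim rearranges to
$$(sf_0)^\rho-(sf_1)^\rho\ \ge\ \big(f_1+s(f_0-f_1)\big)^\rho-f_1^\rho .$$
Both sides are increments of the concave function $z\mapsto z^\rho$ over intervals of equal length, and the left interval starts no later. So the claim holds for one party. Averaging over a coordinate preserves monotonicity, so applying this one coordinate at a time proves the claim for all $n$. Taking $f(C)=1-v(C\cup i)$ gives (7).

Equality holds in (7) at $\rho=1$. Taking logarithms and differentiating there gives $-tG_i'/G_i\ge-\ln G_i$. Hence
$$\int_0^\infty\frac{-G_i'}{1-tG_i'/G_i}\,dt\le\int_0^\infty\frac{-G_i'}{1-\ln G_i}\,dt=\int_0^1\frac{du}{1-\ln u}=\delta .$$
Integrating (6) now proves (5). ∎

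## C Proof of Theorem 3.3

We may assume that $v$ is $\{0,1\}$-valued and that $x=\xi$ for a partition into groups $A$ and $B$, as in Sec. 5. Let $\theta\triangleq|A|/n$, and let $c_A$ and $c_B$ be the average costs in the two groups. By (3), the inequality to be proved is
$$\alpha+\beta\ge\tfrac12\big((1-\theta)c_A+\theta c_B\big).\tag{8}$$

**Reduction to a lattice walk.** Draw an infinite sequence of independent uniform members of $A$, and independently one of $B$. Let $D$ be the set of pairs $(k,l)$ of nonnegative integers such that the first $k$ draws from $A$ and the first $l$ draws from $B$ together do not win. The set $D$ is closed downwards, and almost surely its complement is nonempty.

Consider a walk that steps right with probability $\theta$ and up otherwise. Reading the next draw from the corresponding sequence at each step produces independent uniform members of $N$. Their first appearances occur in a uniformly random order.

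Given $D$, let $\alpha_D$ be the probability that the walk from $(1,0)$ leaves $D$ by an upward step. Let $\beta_D$ be the probability that the walk from $(0,1)$ leaves $D$ by a rightward step. Each is zero if its starting point lies outside $D$. Then
$$\alpha=\mathbb E\alpha_D,\qquad\beta=\mathbb E\beta_D,\qquad c_A=\Pr((1,0)\in D),\qquad c_B=\Pr((0,1)\in D).$$

If $(1,1)\notin D$, the first step alone shows that
$$\alpha_D+\beta_D\ge(1-\theta)\mathbb 1_{(1,0)\in D}+\theta\,\mathbb 1_{(0,1)\in D}.$$
To prove (8), it therefore remains to show that $1-\alpha_D-\beta_D\le1/2$ when $(1,1)\in D$.

**Summation along the boundary.** Let $\Psi(k,l)\triangleq\binom{k+l}{k}\theta^k(1-\theta)^l$, with $\Psi=0$ if an argument is negative or infinite. Let $k_l\triangleq\sup\{k:(k,l)\in D\}$, with $k_l=-1$ for an empty row. This sequence is nonincreasing and eventually finite, and $k_1\ge1$.

Both walks start in $D$ and leave it almost surely. A rightward exit in row $l$ starts at $(k_l,l)$. Hence
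$$1-\alpha_D-\beta_D=\sum_{l\ge0}\theta\big(\Psi(k_l-1,l)-\Psi(k_l,l-1)\big)=\sum_{l\ge0}\big(\Psi(k_l,l)-\Psi(k_l,l-1)\big),$$
where the second equality is Pascal's rule.

Call a row $l\ge1$ *long* if $(1-\theta)k_l\ge\theta l$. The long rows form a finite initial segment. Let $m$ be the last long row, or $m=1$ if there is none. In both cases $k_m\ge1$.

Since $\Psi(k,l)/\Psi(k,l-1)=(1-\theta)(k+l)/l$, the terms with $l>m$ are nonpositive. Regrouping the other terms gives
$$1-\alpha_D-\beta_D\le\Psi(k_m,m)+\sum_{l=0}^{m-1}\big(\Psi(k_l,l)-\Psi(k_{l+1},l)\big).$$
For $l<m$, either $l=0$ or row $l+1$ is long. So for all finite $k\ge k_{l+1}$,
$$\frac{\Psi(k+1,l)}{\Psi(k,l)}=\frac{\theta(k+l+1)}{k+1}\le1 .$$
As $k_l\ge k_{l+1}$, each term of the last sum is nonpositive.

Finally, for finite $k,l\ge1$, the arithmetic–geometric mean inequality gives
$$\Psi(k+1,l-1)+\Psi(k-1,l+1)\ge2\sqrt{\frac{kl}{(k+1)(l+1)}}\;\Psi(k,l)\ge\Psi(k,l).$$
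These three values are probabilities of distinct outcomes of one binomial distribution. Hence $\Psi(k_m,m)\le1/2$, which proves (8).

For groups of equal size, take $x=\mathbf 1_A-\mathbf 1_B$. By (1), $\mathcal E(x)$ is twice the flow crossing the partition, while $\sum_ic_ix_i^2$ is the total flow. This gives the second inequality. ∎

## D Proof of Corollary 3.4

Let $x\triangleq n\lambda/\Lambda-\mathbf 1$. This is a redistribution, and
$$\|x\|=\sqrt n\operatorname{cv}(\lambda),\qquad\|p(\mathbf 1)\|=\sqrt n\operatorname{cv}(\varphi),\qquad\frac n\Lambda\,p(\lambda)=p(\mathbf 1)-Hx .$$
By Lemma 2.1, $p_i(\lambda)\le0$ whenever $\lambda_i<1$. Since the payoff rewards sum to zero,
$$\langle x,p(\lambda)\rangle=\frac n\Lambda\sum_i(\lambda_i-1)p_i(\lambda)\ge0 .$$
Theorem 3.2 then gives
$$(1-\delta)c_{\min}\|x\|^2\le\langle x,Hx\rangle\le\langle x,p(\mathbf 1)\rangle\le\|x\|\,\|p(\mathbf 1)\|,$$
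which proves the first claim.

If $b=0$, then $p(\lambda)=0$ and $Hx=p(\mathbf 1)\ne0$. The Pearson correlation is the cosine of the angle between $x$ and $Hx$, which we bound as in the Kantorovich inequality. Let $h_-\triangleq(1-\delta)c_{\min}$ and $h_+\triangleq2c_{\max}$. By Theorem 3.2, $(h_+I-H)(H-h_-I)$ is positive semidefinite. Hence
$$(h_++h_-)\langle x,Hx\rangle\ge\|Hx\|^2+h_+h_-\|x\|^2\ge2\sqrt{h_+h_-}\,\|x\|\,\|Hx\| .$$
Since $\kappa=h_+/h_-$, this is the second claim. ∎

## E Proofs of Lemma 4.2 and Theorem 4.1

### E.1 Proof of Lemma 4.2

By Lemma 3.1, $\varphi_{i|j}=\varphi_{j|i}+\varphi_i-\varphi_j\ge\varphi_i-\varphi_j$. Hence $R_i(\lambda)\ge\Lambda\varphi_i-1$. Together with $c_i\le1$, this gives the upper bound.

The lower bound is equivalent to
$$(e-1)R_i(\lambda)-e\Lambda\varphi_i\le(e-2)c_i .\tag{9}$$
The left side is linear in $\lambda$. We may therefore assume that $\lambda=\mathbf 1_A$ for a nonempty set $A$, and that $v$ is $\{0,1\}$-valued. If $c_i=0$, then $R_i(\lambda)=\sum_{j\in A}\tau_j\le|A|\tau_\emptyset=\Lambda\varphi_i$, so (9) holds. Assume from now on that $c_i=1$.

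**An integral representation.** Rescale time by $u=|A|t$. The total number $J_u$ of arrivals from $A$, counted with repetitions, is then a rate-one Poisson process. Let $\psi_u\triangleq v(X_t\cup i)-v(X_t)$. Lemma 3.1 and (4) give
$$\Lambda\varphi_i=\int_0^\infty\mathbb E[\psi_u]\,du,\qquad R_i(\lambda)=\int_0^\infty\mathbb E[\psi_uJ_u]\,\frac{du}{u}.$$

Condition on all arrivals outside $A$ and on the identities of the successive arrivals from $A$. These are independent of $J$. Let $r_k\in[0,\infty]$ be the first time at which the outside arrivals, together with the first $k$ identities, win. Define $\ell_k\le r_k$ in the same way with $i$ added. The sequence $r_k$ is nonincreasing. On the event $J_u=k$, we have $\psi_u=1$ exactly when $\ell_k\le u<r_k$.

Let
$$\pi_k(u)\triangleq\frac{e^{-u}u^k}{k!},\qquad F_k\triangleq\sum_{j\ge k}\pi_j,\qquad h_k\triangleq(e-1)\pi_k-F_{k+1}.$$
For $k\ge1$, we have $h_k'(u)=\pi_k(u)\big((e-1)k/u-e\big)$. The event $J_u=0$ makes a nonpositive contribution to the left side of (9). It therefore suffices to show that
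$$\sum_{k\ge1}\big(h_k(r_k)-h_k(\ell_k)\big)\le e-2.\tag{10}$$

**Reduction to a single time.** The function $h_k$ starts at $0$, increases until $u_k\triangleq k(e-1)/e$, and then decreases to $-1$. Thus $h_k(\ell_k)\ge\min\{0,h_k(r_k)\}$, and the $k$-th term of (10) is at most $\max\{h_k(r_k),0\}$.

Since $r_k$ is nonincreasing and $u_k$ is increasing, the closed intervals with endpoints $r_k$ and $u_k$ intersect pairwise. They therefore share a point $T\in[0,\infty]$. This point satisfies $h_k(r_k)\le h_k(T)$ for every $k\geq1$. So the sum in (10) is at most $\sum_{k\ge1}\max\{h_k(T),0\}$. This bound is zero if $T$ is $0$ or $\infty$.

**Evaluating the bound.** For $0<T<\infty$, the ratio
$$\frac{F_{k+1}(T)}{\pi_k(T)}=\sum_{j\ge1}\frac{T^j\,k!}{(k+j)!}$$
decreases to zero as $k$ grows. Hence, among $k\ge1$, we have $h_k(T)>0$ exactly when $k\ge k_0$, for some $k_0\ge1$. With $d\triangleq F_{k_0}(T)$,
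$$\sum_{k\ge k_0}h_k(T)=(e-1)d-\sum_{k>k_0}F_k(T)=(e-1)d-\int_0^TF_{k_0}(u)\,du .$$
Because $F_{k_0}'=\pi_{k_0-1}\le1-F_{k_0}$, the last integral is at least
$$\int_0^d\frac{y}{1-y}\,dy=-d-\ln(1-d).$$
The sum is therefore at most $ed+\ln(1-d)$. This expression attains its maximum $e-2$ at $d=1-1/e$, which proves (10). ∎

### E.2 Proof of Theorem 4.1

The payoff rewards sum to zero, so Lemma 2.1 gives
$$\sum_i\min\{b_i,\ c_i-R_i(\lambda)\}=0.\tag{11}$$

**Upper bound.** By Lemma 4.2, the left side of (11) is at most
$$\sum_i\min\{2b_i,\ 2-\Lambda\varphi_i\}=2\Phi(\Lambda/2).$$
Hence $\Phi(\Lambda/2)\ge0$. Since $\Phi$ is negative on $(L,\infty)$, we obtain $\Lambda\le2L$.

**Lower bound.** Let $y\triangleq e\Lambda/c_{\min}$ and $\eta\triangleq c_{\min}/(e-1)\in(0,1)$. By Lemma 4.2,
$$c_i-R_i(\lambda)\ge\eta(1-y\varphi_i)\qquad\text{for all }i.$$
Since also $b_i\ge\eta b_i$, (11) implies $\Phi(y)\le0$.

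The party $m$ of Lemma 2.1 has $c_m-R_m(\lambda)=-p_m(\lambda)\le0$. Hence $y\varphi_m\ge1$, and so $y\ge1/\varphi_{\max}$. On this range $\Phi$ is strictly decreasing, so $y\ge L$. That is, $\Lambda\ge c_{\min}L/e$.

The remaining claims of the theorem are shown in Secs. 5.1 and 5.3. ∎
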